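# The Size of Coherence-Based Kernel Dictionaries for Time Series Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coherence criterion is a standard way to limit the order of online kernel models. The dictionary it selects on a compact domain is known to be finite. Random packing theory gives its asymptotic size for independent, uniformly distributed inputs, but the inputs of a time series predictor are seldom of this kind. In this paper, we determine the dictionary size to first order, as the coherence threshold tends to one, for stationary inputs with an arbitrary density. We obtain the whole growth curve and the final size. On a compact domain where the density is positive, the final size depends on neither the density nor the dynamics. These results hold for every absolutely regular input, and for every strongly mixing input with $\sum_n\alpha(n)/n<\infty$. We also prove that this series condition is optimal. For each rate that violates it, we construct an input whose normalized dictionary size has no limit and approaches the worst case over all sequences.**

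***Index Terms*—Adaptive filters, coherence, kernel methods, mixing processes, random sequential packing.**

## I. Introduction

KERNEL adaptive filters represent a nonlinear system by an expansion over a dictionary of past inputs. Their memory and their cost per sample are set by the number of terms in this expansion, so a sparsification rule must decide which inputs to keep. Two rules are widely used: approximate linear dependence [2], and the cheaper coherence rule of Richard, Bermudez and Honeine [1].

The basic guarantee for the coherence rule is [1, Proposition 2]. It states that the dictionary remains finite on a compact domain, but gives neither its size nor its growth. With a radial kernel and independent inputs, the rule coincides with random sequential packing, for which laws of large numbers are available [6]–[9]. In prediction problems, however, the inputs are delay vectors of a correlated signal. Since the rule is greedy, its outcome depends on their order of arrival, and dependence cannot simply be ignored.

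In this paper, we sharpen the finiteness statement to the asymptotic equality

$$m_\infty\sim\theta_\ell\,\mathrm{Vol}_\kappa(\mathcal U)\,r^{-\ell}. \tag{1}$$

Here $m_\infty$ is the final size, $\theta_\ell$ is the jamming constant in dimension $\ell$, $\mathrm{Vol}_\kappa(\mathcal U)$ is the volume of the domain as measured by the kernel, and $r\to0$ is the resolution fixed by the threshold. We also find exactly which strong mixing rates guarantee (1). After some background on kernels, mixing and packing, we prove (1) and the corresponding growth curve in Proposition 5. We then prove the converse in Proposition 8, and close with two examples.

## II. Principles of Sequential Packing With Kernels

### A. The Coherence Rule and Regular Kernels

Let $\mathcal U\subset\mathbb R^\ell$ be closed, and let $\kappa$ be a continuous kernel on $\mathcal U$ with $\kappa(u,u)=1$. Given a threshold $\mu_0<1$, we say that $u$ and $v$ *conflict* if $|\kappa(u,v)|>\mu_0$. The coherence rule examines $u_1,u_2,\ldots$ in turn, and inserts each input that conflicts with none of those already inserted. Inserted inputs are called *atoms*. We write $m_n$ for their number at time $n$, and $m_\infty=\lim m_n$. A repetition of an earlier input is never inserted.

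We call $\kappa$ *regular* if there are a continuous matrix function $A$ on $\mathcal U$, with $A$ and $A^{-1}$ bounded, and a radius $r=r(\mu_0)>0$ tending to zero as $\mu_0\to1$, with the following property. For each $\eta>0$, once $\mu_0$ is close enough to one, all $u,v\in\mathcal U$ satisfy

$$\|A(u)(v-u)\|\le(1-\eta)r\ \Longrightarrow\ |\kappa(u,v)|>\mu_0\ \Longrightarrow\ \|A(u)(v-u)\|\le(1+\eta)r. \tag{2}$$

We set $J=|\det A|$ and $\mathrm{Vol}_\kappa(\mathcal U)=\int_{\mathcal U}J$.

By a *radial kernel* we mean $\kappa(u,v)=\varphi(\|u-v\|)$ with $\varphi$ positive, continuous and strictly decreasing. It is regular with $A=I$ and $r=\varphi^{-1}(\mu_0)$. This covers the Gaussian and Laplacian kernels.

A unit-norm kernel of class $C^2$ near a compact $\mathcal U$ is also regular, provided that $|\kappa(u,v)|<1$ for $u\ne v$ and that $\Gamma(u)=-\nabla_v^2\kappa(u,v)|_{v=u}$ is positive definite. Taylor's formula then gives $A=\Gamma^{1/2}$ and $r=\sqrt{2(1-\mu_0)}$.

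### B. Stationary Inputs and Mixing Coefficients

Throughout, $(u_n)_{n\in\mathbb Z}$ is a strictly stationary sequence in $\mathcal U$, and $u_0$ has a density $p$. No smoothness or boundedness of $p$ is assumed.

Consider the past $(u_i)_{i\le0}$ and the future $(u_i)_{i\ge n}$. Three coefficients measure their dependence [11].

- The strong mixing coefficient $\alpha(n)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over past events $E$ and future events $E'$.
- The absolute regularity coefficient $\beta(n)$ is the supremum, over measurable sets, of the difference between the joint law of the past and future and the product of their laws.
- The coefficient $\rho(n)$ is the supremum of the correlations between square-integrable functions of the past and of the future.

We have $\alpha\le\beta$ and $\alpha\le\rho$. Functions of the past and future with values in $[0,1]$ have covariance at most $\alpha(n)$ in absolute value. Our hypothesis will be

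$$\sum_{n\ge1}\frac{\alpha(n)}n<\infty\qquad\text{or}\qquad\beta(n)\to0. \tag{3}$$

Inputs are allowed to repeat. Let $V_n$ be the set of distinct values among $u_1,\ldots,u_n$, with $V_0=\emptyset$. Counting each value at its last occurrence gives

$$\frac1nE\,\#(V_n\cap B)=\frac1n\sum_{j=0}^{n-1}P(u_0\in B,\ u_0\notin V_j).$$

As a measure in $B$, this has a density $f_n\le p$. It converges in $L^1$ to the density $f$ of the measure $P(u_0\in B,\ u_0\ne u_j\text{ for all }j\ge1)$. If the inputs are almost surely distinct, then $f=p$.

### C. Random Sequential Packing

We recall the standard construction [7], [8]. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^\ell\times[0,\infty)$, whose points consist of a location and a time. A *chain* is a sequence of its points with decreasing times and with consecutive locations at distance at most 2.

For compact $K$, the mean number of chains of $k$ points starting in $K\times[0,T]$ is at most $(cT)^k/k!$, where $c$ depends on $K$. Almost surely, then, only finitely many chains start there. We can therefore define a point, recursively, to be *accepted* if no earlier accepted point lies at distance less than 1.

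Let $\Theta(t)$ be the mean number of points accepted per unit volume by time $t$. This function is continuous, nondecreasing and bounded, with $\Theta(t)\le t$. The *jamming constant* is $\theta_\ell=\Theta(\infty)$. We shall need local saturation in the following form, which survives small perturbations.

*Proposition 1:* Almost surely, the open unit balls centered at the accepted locations cover $\mathbb R^\ell$.

*Proof:* The accepted locations are 1-separated, so the union of the closed balls is closed. It contains all the locations of $\Pi$, which are dense, and hence equals $\mathbb R^\ell$.

Suppose that $z$ lies in no open ball, and consider the accepted locations at distance exactly 1 from $z$. Their convex hull contains $z$, since otherwise a small move away from all of them would leave every closed ball. By Carathéodory's theorem, some affinely independent subfamily of at least two of them has circumradius 1. The circumradius is homogeneous of degree one, so tuples with this property form a Lebesgue-null set. Almost surely, no tuple of locations of $\Pi$ belongs to it. ∎

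## III. A New Law for the Dictionary Size

### A. A Brief Review of Size Estimates

Finiteness is proved by compactness in [1] and [2], and for a pruning method in [5]. Gram matrices of sparse dictionaries are studied in [4]. In [3], the size of the approximate linear dependence dictionary is bounded for independent inputs.

The closest results come from packing theory. Rényi [6] computed $\theta_1\approx0.7476$, and Penrose [7] proved the law of large numbers at saturation in every dimension for independent uniform inputs. Schreiber, Penrose and Yukich [9] added a rate and a central limit theorem. Penrose and Yukich [8] treated independent nonuniform inputs before saturation. The identification of greedy admission with random packing is also made in [10], again for independent arrivals. To our knowledge, no counterpart of these laws was known for mixing inputs.

Our passage from local to global behavior follows the approach of [8]. It requires the visits to a small region to be nearly Poisson. Such limits are known for several classes of dynamical systems [12]. For symbolic processes, Abadi and Saussol [13] exclude clustering at typical points when $\alpha(n)$ decays algebraically. Condition (3) allows logarithmic decay, for which covariances cannot be summed lag by lag. We shall instead treat all regions at once by means of an entropy.

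### B. Occupation Counts, Entropy and Close Returns

Let $\mathcal Q$ be a countable family of disjoint Borel sets, and let $c_Q$ be the number of times $1\le i\le n$ with $u_i\in Q$. Define

$$\Psi(n)=\frac1nE\sum_{Q\in\mathcal Q}c_Q\log c_Q,\qquad \varepsilon(k)=\sum_{n=k,2k,4k,\ldots}\left[n^{-1/4}+8\alpha(\lceil\sqrt n\rceil)\right].$$

If $\sum\alpha(n)/n<\infty$, then $\sum_j\alpha(2^j)<\infty$. In that case $\varepsilon(k)$ is finite and tends to zero along the powers of two.

The next proof uses a doubling argument in the spirit of Ibragimov [14], and a Hilbert space covariance bound of the type given by Dehling and Philipp [15]. We derive that bound from Grothendieck's inequality [16]: if a real matrix satisfies $|\sum\gamma_{ij}s_it_j|\le1$ for all $s_i,t_j\in[-1,1]$, then $|\sum\gamma_{ij}\langle x_i,y_j\rangle|\le2$ for all $x_i,y_j$ in the unit ball of a real Hilbert space.

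*Proposition 2:* Suppose that $P(u_0\in Q)\le p^*$ for all $Q\in\mathcal Q$. If $k\le N$ are powers of two, then

$$\Psi(N)-\Psi(k)\le Np^*+\varepsilon(k). \tag{4}$$

*Proof:* For positive $c$ and $c'$, the inequality $\log(1+x)\le\sqrt x$ gives

$$(c+c')\log(c+c')-c\log c-c'\log c'=c\log\Big(1+\frac{c'}c\Big)+c'\log\Big(1+\frac c{c'}\Big)\le2\sqrt{cc'}. \tag{5}$$

Let $c_Q$ and $c'_Q$ count the visits to $Q$ during $[1,n]$ and $[n+1,2n]$. By stationarity,

$$\Psi(2n)-\Psi(n)\le\frac1nE\sum_Q\sqrt{c_Qc'_Q}.$$

Put $g=\lceil\sqrt n\rceil$, and let $c''_Q$ count the visits during $[n+g,2n]$. The vectors $X=(\sqrt{c_Q})_Q$ and $Y=(\sqrt{c''_Q})_Q$ have Euclidean norm at most $\sqrt n$. At most $\sqrt n$ times were removed, so the Cauchy–Schwarz inequality yields

$$\sum_Q\sqrt{c_Qc'_Q}\le\langle X,Y\rangle+n^{3/4}.$$

These vectors take countably many values $x_i$ and $y_j$. The absolutely summable matrix

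$$\gamma_{ij}=P(X=x_i,Y=y_j)-P(X=x_i)P(Y=y_j)$$

satisfies $|\sum\gamma_{ij}s_it_j|\le4\alpha(g)$ for $s_i,t_j\in[-1,1]$. Grothendieck's inequality therefore gives

$$E\langle X,Y\rangle\le\langle EX,EY\rangle+8n\alpha(g).$$

Since $\sqrt c\le c$ for integers, $\langle EX,EY\rangle\le n^2\sum_QP(u_0\in Q)^2\le n^2p^*$. Thus

$$\Psi(2n)-\Psi(n)\le np^*+8\alpha(g)+n^{-1/4}.$$

Summing over $n=k,2k,\ldots,N/2$ proves (4). ∎

We can now show that a block of moderate length seldom contains two distinct nearby values.

*Proposition 3:* Assume (3).

(a) We have $f>0$ almost everywhere on $\{p>0\}$.

(b) Let $\delta\to0$, and let $N\to\infty$ through powers of two with $N\delta^\ell\to0$. Then, uniformly over all grids of half-open cubes $Q$ of side $\delta$,

$$\frac1NE\sum_Q\big(\#(V_N\cap Q)-1\big)_+\to0. \tag{6}$$

*Proof:* (a) We first show that the value $u_0$ almost surely recurs only finitely often. The law of $u_0$ has no point masses, so the probability that $u_j=u_0$ for some $j\ge k$ is at most $\beta(k)$. This settles the case $\beta(n)\to0$.

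In the other case, apply (4) with $k=1$ to a grid of side $\delta$. Writing $Q(u)$ for the cube containing $u$, we get

$$\tfrac12E\log\#\{0\le j\le N/2:u_j=u_0\}\le\frac1N\sum_{i=1}^NE\log c_{Q(u_i)}=\Psi(N)\le Np^*+\varepsilon(1).$$

Let $\delta\to0$, so that $p^*\to0$, and then let $N\to\infty$. This shows that the number of recurrences is finite.

Now let $B=\{f=0\}$. If $u_0\in B$, some time $j\ge0$ is the last occurrence of a value in $B$. For each $j$ this has probability $\int_Bf=0$. Hence $\int_Bp=0$.

(b) Call $Q$ *light* if $P(u_0\in Q)\le M\delta^\ell$. The other cubes have total volume at most $1/M$. Their contribution to (6) is at most their total probability, which tends to zero as $M\to\infty$, uniformly over grids.

Let $\chi_k(\delta)$ be the probability that $0<\|u_i-u_j\|\le\sqrt\ell\,\delta$ for some $0\le i,j\le k$. For fixed $k$, it tends to zero with $\delta$.

Suppose first that $\beta(n)\to0$. All but one of the values in $V_N\cap Q$ are followed, within $N$ steps, by a different value in $Q$. Separating the lags below $k$ from the others, we see that the light cubes contribute at most

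$$\chi_k(\delta)+\beta(k)+NM\delta^\ell.$$

Suppose next that $\sum\alpha(n)/n<\infty$. Form $\Psi$ from the light cubes. Define $\Psi_0$ by the same formula, using the counts of the individual values that lie in light cubes. The left side of (5) is nonnegative, so $\Psi_0$ is nondecreasing along the powers of two. For positive integers it is at least $2\log2>1$, so merging $j$ distinct values into one cube raises $\sum c\log c$ by at least $j-1$. The light cubes therefore contribute at most

$$\Psi(N)-\Psi_0(N)\le[\Psi(N)-\Psi(k)]+[\Psi(k)-\Psi_0(k)]\le NM\delta^\ell+\varepsilon(k)+\chi_k(\delta)\log k.$$

In both cases, let $\delta\to0$ first, and then let $k,M\to\infty$. ∎

### C. The Input at the Resolution of the Kernel

We use the blocking method of extreme value theory [17]. Put $g=\lceil r^{-\ell/2}\rceil$. Let $N$ be the smallest power of two for which $\tau=Nr^\ell$ is at least $\max(\sqrt{\alpha(g)},r^{\ell/4})$. As $r\to0$,

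$$\tau\to0,\qquad g/N\to0,\qquad\alpha(g)/\tau\to0. \tag{7}$$

For $b\ge1$, block $b$ consists of the times $(b-1)N+1,\ldots,bN$. For $x\in\mathbb R^\ell$, let $\xi_r^x$ be the point process with one point $((v-x)/r,\,b\tau)$ for each block $b$ and each distinct value $v$ in that block.

*Proposition 4:* Assume (3). Every sequence $r\to0$ has a subsequence along which, for almost every $(x,y)$, the pair $(\xi_r^x,\xi_r^y)$ converges in law, in the vague topology, to two independent Poisson processes of constant intensities $f(x)$ and $f(y)$.

*Proof:* Fix an integer $L$. Let $W=[-L,L)^\ell$ and $n_x=\#(V_N\cap(x+rW))$, and define

$$e_1(x)=\int_W|f_N(x+rz)-f(x)|\,dz,\qquad e_2(x)=\frac{E(n_x-1)_+}\tau,\qquad e_3(x,y)=\frac{E\,n_xn_y}\tau.$$

All three tend to zero in $L^1$. For $e_1$, this follows from $f_N\to f$ and the continuity of translations in $L^1$. The integral of $e_2$ is $(2L)^\ell$ times the average of the left side of (6) over the translates of a grid of side $2Lr$. Finally, $\int n_x\,dx\le N(2Lr)^\ell$, so $\iint e_3\le(2L)^{2\ell}\tau$.

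Extract a subsequence along which all three tend to zero almost everywhere, for every $L$. Fix a pair $(x,y)$ of Lebesgue points of $p$ at which this holds. Let $\phi,\psi\ge0$ be continuous with supports in $W\times[0,T]$. Then

$$\exp\big(-\xi_r^x(\phi)-\xi_r^y(\psi)\big)=\prod_{b\le T/\tau}F_b,$$

where $F_b\in[0,1]$ depends only on block $b$.

For $s_1,\ldots,s_j\in[0,1]$, the quantities $1-\prod(1-s_i)$ and $\sum s_i$ differ by at most $(j-1)_+$. Moreover,

$$(n_x+n_y-1)_+\le(n_x-1)_++(n_y-1)_++n_xn_y.$$

The convergence of $e_1,e_2,e_3$ thus gives, uniformly in $b$,

$$1-EF_b=\tau\int\Big[f(x)\big(1-e^{-\phi(z,b\tau)}\big)+f(y)\big(1-e^{-\psi(z,b\tau)}\big)\Big]dz+o(\tau). \tag{8}$$

Deleting the last $g$ inputs of block $b$ changes $F_b$ with probability $O(gr^\ell)$, because $x$ and $y$ are Lebesgue points. The shortened blocks can be decoupled one at a time, at a cost of $\alpha(g)$ each. By (7),

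$$\Big|E\prod F_b-\prod EF_b\Big|\le\frac T\tau\big(\alpha(g)+O(gr^\ell)\big)\to0.$$

By (8) and the convergence of Riemann sums, $\prod EF_b$ tends to

$$\exp\Big[-f(x)\iint(1-e^{-\phi})-f(y)\iint(1-e^{-\psi})\Big].$$

This is the joint Laplace functional of the stated limit. ∎

### D. The Size of the Coherence-Based Dictionary

Our main result is expressed in terms of the function

$$\Lambda(t)=\int_{\mathcal U}J(x)\,\Theta\!\left(\frac{t\,f(x)}{J(x)}\right)dx.$$

*Proposition 5:* Let $\kappa$ be regular, and let the stationary input have a density $p$ and satisfy (3). Then the following hold as $\mu_0\to1$.

(a) For every finite $T$, whether or not $\mathcal U$ is compact,

$$E\max_{n\le Tr^{-\ell}}\big|r^\ell m_n-\Lambda(nr^\ell)\big|\to0. \tag{9}$$

(b) If $\mathcal U$ is compact and $p>0$ almost everywhere on $\mathcal U$, then (9) holds with the supremum over all $n$, and

$$E\big|r^\ell m_\infty-\theta_\ell\,\mathrm{Vol}_\kappa(\mathcal U)\big|\to0. \tag{10}$$

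*Proof:* Fix $t>0$, allowing $t=\infty$ in case (b), and put $n=\lfloor tr^{-\ell}\rfloor$. Let $D=[0,1)^\ell$, and let $M_r(x)$ be the number of atoms in $x+rD$ at time $n$. By (2), $M_r$ is bounded by a constant for small $r$. Also,

$$r^\ell m_n=\int_{\mathbb R^\ell}M_r(x)\,dx. \tag{11}$$

We show that (11) converges in mean to $\Lambda(t)$. It suffices to do so along the subsequences given by Proposition 4.

*1) Local limit.* Take a pair $(x,y)$ of points of $\mathcal U$ as in that proposition, with $f(x),f(y)>0$. By Skorokhod's representation, using a separate copy of the input for each $r$, we may assume that both point processes converge almost surely. Let $\Pi$ be the limit of $\xi_r^x$. Apply the packing construction to $\Pi$, measuring distances in the norm $\|A(x)\cdot\|$. Let $\Phi_x$ be the number of points accepted in $D$ by time $t$. We claim that $M_r(x)=\Phi_x$ for small $r$.

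Almost surely, the times of $\Pi$ are distinct and differ from $t$, no location lies on $\partial D$, and no two locations are at distance exactly 1. If $t<\infty$, choose $t'>t$. If $t=\infty$, Proposition 1 gives finitely many accepted points whose open unit balls cover $\overline D$, and we choose $t'$ larger than their times.

Let $K$ be the closed 2-neighborhood of $D$. Let $\mathcal F$ be the finite set of points on chains starting in $K\times[0,t']$. Choose a bounded space-time box, with no point of $\Pi$ on its boundary, that extends from time 0 beyond time $t'$. Take it wide enough to contain $K$ and the 3-neighborhoods of the locations in $\mathcal F$.

For small $r$, the points of $\xi_r^x$ in this box correspond one-to-one to those of $\Pi$, and converge to them. Identify each with the first occurrence of its value in its block. These inputs lie in different blocks and arrive in the same order as their limits. By (2) and the continuity of $A$, two of them conflict exactly when their limits are at distance less than 1.

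If an input corresponds to a point of $\mathcal F$, any earlier atom conflicting with it lies in the box, and so also corresponds to a point of $\mathcal F$. By induction on time, such an input is inserted exactly when its limit is accepted. This proves the claim for $t<\infty$.

For $t=\infty$, the finite cover of $\overline D$ remains a cover when its radii are slightly reduced. By (2), for small $r$ the corresponding atoms reject every later input in $x+rD$. The claim follows in this case too.

*2) Integration.* The same argument applies at $y$. Hence $(M_r(x),M_r(y))$ converges in law to an independent pair $(\Phi_x,\Phi_y)$. The map $z\mapsto A(x)z$ changes the intensity of $\Pi$ to $f(x)/J(x)$ and the volume of $D$ to $J(x)$. Therefore

$$E\Phi_x=h(x):=J(x)\,\Theta\big(tf(x)/J(x)\big).$$

Let $B$ be a bounded Borel subset of $\{f>0\}$. By bounded convergence, the first two moments of $\int_BM_r$ tend to $\int_Bh$ and $(\int_Bh)^2$. Thus $\int_BM_r\to\int_Bh$ in mean square.

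When $t<\infty$, the rest of (11) satisfies

$$E\int_{B^c}M_r\le t\int_{B^c}\int_Df_n(x+rz)\,dz\,dx\longrightarrow t\int_{B^c}f.$$

We also have $h\le tf$, and $\int_{B^c}f$ can be made arbitrarily small.

When $t=\infty$, Proposition 3(a) lets us take $B=\mathcal U$ up to a null set, and $h=\theta_\ell J$ there. The bounded function $M_r$ vanishes outside the $\sqrt\ell\,r$-neighborhood of $\mathcal U$. The volume of this neighborhood tends to that of $\mathcal U$ by compactness. In both cases, (11) converges in mean to $\Lambda(t)$.

*3) Uniformity.* Both $m_n$ and $\Lambda$ are nondecreasing, and $\Lambda$ is continuous. In case (b), it is also continuous at $t=\infty$. Convergence at finitely many suitably spaced values of $t$ therefore gives the uniform statements. ∎

To first order, the input law affects only the growth curve, and it does so only through $f$. The final size in (10) is determined by the kernel and the domain.

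## IV. A Slowly Mixing Input With Worst-Case Dictionary Size

We now show that the series condition in (3) cannot be weakened. Fix a positive nonincreasing sequence $a_n\to0$ with $\sum a_n/n=\infty$. We may assume $a_1\le1$. Put $b_h=a_{2^h}/56$ for $h\ge1$, so that $\sum b_h=\infty$.

The plan is to let widely scattered times cooperate in laying down a prescribed packing. As in Bradley's counterexamples to the central limit theorem [18], the input is assembled from independent building blocks. We use the following consequence of the Csáki–Fischer theorem [11, Section 5]:

(CF) If countably many independent sequences each satisfy $\rho(n)\le a_n$, then so does any sequence whose $n$th term is a measurable function of their $n$th terms.

### A. A Random Set of Times

View the dyadic subintervals of $\{0,\ldots,2^H-1\}$ as the nodes of a binary tree. A node of height $h$ has $2^h$ elements. Independently, each node of height $h\ge1$ keeps both of its children with probability $b_h$, and otherwise keeps one chosen uniformly. A node is *alive* if each of its ancestors keeps the child leading to it. Let $C$ be the set of alive leaves.

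*Proposition 6:* For integers $s$ and $n\ge1$, let $C^-=C\cap(-\infty,s]$ and $C^+=C\cap[s+n,\infty)$. If $F$ and $G$ are real functions vanishing at the empty set, then

$$|E\,F(C^-)G(C^+)|\le a_n\big(EF(C^-)^2\big)^{1/2}\big(EG(C^+)^2\big)^{1/2}. \tag{12}$$

*Proof:* We may assume $0\le s<s+n<2^H$. The probability $\pi_h$ that a given node of height $h$ is alive satisfies

$$\frac{\pi_{h-1}}{\pi_h}=\frac{1+b_h}2\in\left[\frac12,\frac9{16}\right].$$

The binary expansion of $s+1$ splits $\{0,\ldots,s\}$ into nodes $I_i$ of distinct heights $i$. Each is a left child, and its sibling contains all the $I_{i'}$ to its right. Let $E_i$ be the event that $I_i$ is the rightmost alive node in this family. It occurs whenever the parent of $I_i$ is alive and keeps only $I_i$. Hence

$$P(E_i)\ge\pi_{i+1}(1-b_{i+1})/2\ge\pi_i/2.$$

Symmetrically, split $\{s+n,\ldots,2^H-1\}$ into nodes $I'_j$, and let $E'_j$ be the event that $I'_j$ is the leftmost alive one. Then $P(E'_j)\ge\pi_j/2$.

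Let $h$ be the height of the lowest common ancestor of $I_i$ and $I'_j$. We have $h>\max(i,j)$ and $2^h>n$. Both nodes are alive with probability

$$\pi_hb_h\frac{\pi_i\pi_j}{\pi_{h-1}^2}\le\frac{4b_h\pi_i\pi_j}{\pi_h}.$$

It follows that

$$\frac{P(E_i\cap E'_j)}{\sqrt{P(E_i)P(E'_j)}}\le8b_h\Big(\frac34\Big)^{2h-i-j}\le\frac{a_n}7\Big(\frac34\Big)^{|i-j|}. \tag{13}$$

The matrix on the left has row and column sums at most $a_n$, and thus operator norm at most $a_n$.

Now condition on $I_i$ and $I'_j$ being alive. This constrains their ancestors separately, so the choices at different nodes remain independent. The part of $C$ in or to the left of $I_i$ is determined by the nodes contained in that region, together with the ancestors at which the path to $I_i$ turns right. Its law is the same as when we condition only on $I_i$ being alive. The part in or to the right of $I'_j$ is determined by the mirror-image family of nodes, which is disjoint from the first. The event $E_i\cap E'_j$ is determined by the remaining nodes. Likewise, given only that $I_i$ is alive, $E_i$ is independent of the left part, and symmetrically for $E'_j$.

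Writing $F_i=E[F(C^-)\mid E_i]$ and $G_j=E[G(C^+)\mid E'_j]$, we conclude that

$$E\,F(C^-)G(C^+)=\sum_{i,j}F_iG_j\,P(E_i\cap E'_j).$$

Jensen's inequality gives $\sum_iF_i^2P(E_i)\le EF(C^-)^2$, and similarly for $G$. The norm bound from (13) now proves (12). ∎

### B. A Stationary Sequence of Labels

Put $S=\sum_{h\le H}b_h$ and $\lambda=2S/E\#C$. Consider a Poisson process of *clusters* $(s,C,y)$. Clusters start at each $s\in\mathbb Z$ at rate $\lambda$. Each carries an independent copy of $C$ and an independent uniform label $y\in[0,1]$, and is *active* at the times $s+C$.

The number of clusters active at a given time is Poisson with mean $2S$. Independently at each time $n$, select one of them uniformly and let $Y_n$ be its label. If there is none, call $n$ *idle* and draw a fresh uniform $Y_n$. The sequence $(Y_n)$ is stationary and $2^H$-dependent, with uniform marginals. Since $E\#C=\prod_{h\le H}(1+b_h)\le e^S$, idle times are much rarer than clusters:

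$$\gamma:=e^{-2S}/\lambda\le e^{-S}/(2S)\to0\qquad(H\to\infty). \tag{14}$$

*Proposition 7:* (a) For every $H$, the sequence $(Y_n)$ satisfies $\rho(n)\le a_n$ for all $n\ge1$.

(b) Add one independent cluster, at a given starting time, to a cluster process of rate $\lambda'\le\lambda$. The number of times it is selected tends to infinity in probability as $H\to\infty$, uniformly in $\lambda'$.

*Proof:* (a) By (CF), it suffices to treat the sequence of sets of active labels. We use the Fock space identity of Last and Penrose [19, Theorem 1.1]. For square-integrable functionals of a Poisson process with $\sigma$-finite intensity $\zeta$,

$$\mathrm{Cov}(F,G)=\sum_{k\ge1}\frac1{k!}\langle T_kF,T_kG\rangle_{L^2(\zeta^k)}, \tag{15}$$

where $T_kF$ is the expected $k$-fold difference of $F$ under the addition of $k$ points.

Let $\mathcal K_-\subset L^2(\zeta)$ consist of the functions that depend only on $y$ and $(s+C)\cap(-\infty,0]$, and that vanish when this set is empty. Define $\mathcal K_+$ in the same way with $[n,\infty)$. Apply (12) for each $(s,y)$, and then the Cauchy–Schwarz inequality. This shows that the orthogonal projections onto these subspaces satisfy $\|P_-P_+\|\le a_n$.

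If $F$ is a function of the past and $G$ of the future, then $T_kF\in\mathcal K_-^{\otimes k}$ and $T_kG\in\mathcal K_+^{\otimes k}$. Thus

$$|\langle T_kF,T_kG\rangle|\le a_n^k\|T_kF\|\,\|T_kG\|.$$

Since $a_n\le1$, summing in (15) gives $|\mathrm{Cov}(F,G)|\le a_n\sqrt{\mathrm{Var}F\,\mathrm{Var}G}$.

(b) Follow the leftmost alive path down from an alive node. Each node on it that keeps both children contributes a further alive descendant at every lower level. These events are independent, with probabilities $b_h$.

Split the heights into an upper and a lower range, over each of which the $b_h$ sum to at least $S/3$. By Chebyshev's inequality, the upper range produces at least $S/4$ alive nodes with probability $1-o(1)$. Each of them has at least $S/4$ alive leaves with probability $1-o(1)$. By Markov's inequality, $\#C\ge S^2/32$ with probability $1-o(1)$.

At any given time, at most $3S$ other clusters are active with probability $1-o(1)$. By Markov's inequality again, with probability $1-o(1)$ this holds at no fewer than half the times of the added cluster. On these events, its number of selections conditionally dominates a binomial variable with $\lceil S^2/64\rceil$ trials and success probability $1/(3S+1)$. This tends to infinity in probability. ∎

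### C. Failure of the Law

Take a radial kernel and $\mathcal U=[0,1]^\ell$. The largest dictionary over all input sequences is a largest subset of $\mathcal U$ with mutual distances at least $r$. Its size is asymptotic to $\Delta_\ell r^{-\ell}$, where $\Delta_\ell$ is the optimal number of points per unit volume in a 1-separated set.

*Proposition 8:* There is a stationary input with uniform marginals on $[0,1]^\ell$, almost surely distinct values, and $\alpha(n)\le\rho(n)\le a_n$ for all $n\ge1$, for which the following holds. Along one sequence of thresholds tending to one, $r^\ell m_\infty$ converges in mean to $\Delta_\ell$. Along another, it converges in mean to a strictly smaller constant.

*Proof:* *1) Patterns.* A *pattern* is a subset of $\mathbb R^\ell$, periodic under some lattice $L_0\mathbb Z^\ell$, with minimum distance greater than 1 and covering radius less than 1. Its density is less than $\Delta_\ell$, since a slight contraction leaves it 1-separated.

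There are patterns with density arbitrarily close to $\Delta_\ell$. To obtain one, repeat an optimal subset of a large cube periodically with unit gaps, and dilate slightly. Add periodic orbits of points at distance greater than 1 from the set for as long as possible, and then contract slightly.

Choose patterns $\Xi_k$, of densities $\sigma_k$, that are all equal for odd $k$ and satisfy $\sigma_k\to\Delta_\ell$ along even $k$. We shall construct the input and radii $r_k\to0$ such that

$$E\big|r_k^\ell\,m_\infty-\sigma_k\big|=O(1/k), \tag{16}$$

where $m_\infty$ is computed at radius $r_k$.

*2) Construction.* We define successively finer grids of $[0,1)^\ell$, of side $\delta_k$, and nested random cells $X_n^k$ in them. For each $k$, the sequence $(X_n^k)_n$ will be stationary, finitely dependent and uniformly distributed. We start with $X_n^0=[0,1)^\ell$.

At stage $k$, choose $\eta\in(0,1)$ so that $\Xi_k$ has minimum distance at least $1+2\eta$ and covering radius less than $1-\eta$. Let $L\ge k+6$ be a multiple of its period, and put $\nu=\sigma_kL^\ell$. Cut each cell $w$ of stage $k-1$ into $M$ equal half-open cubes, called *boxes*. Define $r=r_k$ so that the boxes have side $Lr$. Cut the boxes into equal cubes of diameter at most $\eta r$, which are the cells of stage $k$.

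Give each $w$ its own independent label sequence $Y^w$, with tree height $H$. The parameters $H$ and $M$ are chosen below. Through a fixed measure-preserving map, each label specifies a uniform box $B\subset w$ and an independent uniform shift $z\in[0,L)^\ell$.

At time $n$, read $(B,z)$ from $Y_n^w$, where $w=X_n^{k-1}$. Using fresh randomness, draw a *target* uniformly among the $\nu$ points of $B\cap r(\Xi_k+z)$. Let $X_n^k$ be the cell containing it. The uniform shift makes the target uniform in $B$, so the three required properties pass to stage $k$.

Let $u_n$ be the limit point of the cells $X_n^k$. It is uniformly distributed, and almost surely belongs to each of these cells. In particular, it lies within $\eta r_k$ of its stage-$k$ target. The sequence is stationary, and $\rho(n)\le a_n$ by Proposition 7(a) and (CF). For $n\ne0$, we have $P(u_n=u_0)\le P(X_n^k=X_0^k)\le1/\nu$. Since $\nu\to\infty$ with $k$, the values are almost surely distinct.

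*3) Good boxes.* Call a box $B\subset w$ *good* if the inputs falling in it from time 1 onward begin with a run that uses a single shift and includes all $\nu$ of its targets. We show that $B$ can be made good with probability at least $1-1/k$.

The clusters of $Y^w$ whose labels specify $B$ have rate $\lambda/M$. Let $s^*\ge1$ be the first time at which one starts. The box is good unless one of three events occurs.

The first is that another such cluster starts in $(-2^H,s^*+2^H)$. This has probability $O(2^H\lambda/M)$.

The second is that an idle time in $[1,s^*+2^H)$ receives a label specifying $B$. Such times have mean frequency $e^{-2S}/M$. Distinguish whether or not $s^*$ exceeds $M/(\lambda\sqrt\gamma)$. As $M\to\infty$, the upper limit of the probability of this event is then at most $e^{-1/\sqrt\gamma}+\sqrt\gamma$. By (14), this is small for large $H$.

The third is that the first event does not occur, but the first cluster misses one of its targets. Suppose that $(X_n^{k-1})$ is $q$-dependent, and fix an integer $R$. The clusters specifying other boxes form an independent process of rate at most $\lambda$. By Proposition 7(b), in competition with these the first cluster is selected at least $(q+1)R$ times, with probability tending to one as $H\to\infty$, uniformly in $M$.

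Retain $R$ of these times that are more than $q$ apart. They are independent of $(X_n^{k-1})$ and of the variables used to draw targets. At each of them, independently, we have $X_n^{k-1}=w$ and a prescribed target is drawn with probability $\delta_{k-1}^\ell/\nu$. Hence some target is missed with conditional probability at most

$$\nu\big(1-\delta_{k-1}^\ell/\nu\big)^R.$$

Choosing $R$, then $H$, then $M$ sufficiently large makes the total probability of the three events at most $1/k$.

*4) Counting atoms.* In a good box, consider a target of the initial run at distance at least $2r$ from the boundary. The first input aimed at it is at distance at least $r$ from all inputs outside $B$. It is also at distance at least $(1+2\eta)r-2\eta r=r$ from all earlier inputs in $B$. It is therefore inserted.

By the covering property, every point of $B$ at distance at least $3r$ from the boundary lies at distance less than $r$ from one of these atoms. No other atom can lie in that region. The remaining boundary layer contains $O(L^{\ell-1})$ atoms and targets, since both sets are $r$-separated.

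A good box thus contains $\sigma_kL^\ell+O(L^{\ell-1})$ atoms, while any box contains $O(L^\ell)$. The constants depend only on $\ell$. Summing over the $(Lr)^{-\ell}$ boxes proves (16). ∎

Propositions 5 and 8 together give an exact criterion. For a positive nonincreasing rate $a_n\to0$, the law (10) holds for all stationary inputs with a positive density and $\alpha(n)\le a_n$ **if and only if** $\sum a_n/n<\infty$. For instance, a rate of order $(\log n)^{-c}$ suffices exactly when $c>1$.

## V. Examples

### A. Nonlinear Autoregression With Radial Kernels

Let $u_n=(d_{n-1},\ldots,d_{n-\ell})$, where $(d_n)$ is a stationary Markov process of order $\ell$ on $[0,1]$. Suppose that it has a transition density bounded below by a positive constant. Then $(u_n)$ has a positive density and satisfies Doeblin's condition in $\ell$ steps, so $\beta(n)\to0$. For the Gaussian kernel $\exp(-\|u-v\|^2/2\beta_0^2)$, Proposition 5(b) gives

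$$m_\infty\sim\theta_\ell\,\big[2\beta_0^2\log(1/\mu_0)\big]^{-\ell/2},$$

whatever the transition density. For the Laplacian kernel $\exp(-\|u-v\|/\beta_0)$, it gives $m_\infty\sim\theta_\ell[\beta_0\log(1/\mu_0)]^{-\ell}$.

Doeblin's condition also holds for $d_n=\psi(u_n)+e_n$, with $\psi$ bounded and $e_n$ independent, identically distributed Gaussian noise. The domain is then unbounded, so [1, Proposition 2] does not apply. Proposition 5(a) still gives the growth curve, with $f=p$.

### B. The Polynomial Kernel

Consider the kernel $(\eta_0+u^tv)^q$, with $\eta_0>0$, normalized to unit norm on a compact $\mathcal U$. It is regular, with

$$\Gamma(u)=q\left[\frac I{\eta_0+\|u\|^2}-\frac{uu^t}{(\eta_0+\|u\|^2)^2}\right].$$

For every input covered by Proposition 5(b), we obtain

$$m_\infty\sim\theta_\ell\left[\frac q{2(1-\mu_0)}\right]^{\ell/2}\int_{\mathcal U}\frac{\sqrt{\eta_0}\,du}{(\eta_0+\|u\|^2)^{(\ell+1)/2}}.$$

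## VI. Conclusion

The coherence rule was known to select a finite dictionary on a compact domain. We have determined the first-order size and growth of this dictionary for dependent inputs. Absolute regularity suffices at any rate. Under strong mixing, the exact requirement on the rate is $\sum\alpha(n)/n<\infty$, and at any slower rate a stationary input can match the worst deterministic sequence.

These results are asymptotic in the threshold, and they concern finite-dimensional inputs with a density. They do not cover noise-free deterministic trajectories, which are not strongly mixing. Error bounds at a fixed threshold, and the fluctuations of the size under dependence, remain to be studied.
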